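# The price of an unbiased downlink: the exponent 3/2 is optimal for a preserved central model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MCM algorithm of Philippenko and Dieuleveut keeps an exact model on the server and gives the workers unbiased compressed copies of it. At compression level $\omega$, its guarantees need a step size of order $1/(L\omega^{3/2})$. We prove that neither a sharper analysis nor a better memory mechanism can change this exponent. Consider any unbiased downlink that sends $d/\omega$ bits per round to each of $N$ workers, with arbitrary encoders, unlimited memory and shared randomness. Above a step size of order $\ln(N\omega)/(L\omega^{3/2})$, its worst-case mean-square error grows exponentially, already at condition number 3. A biased downlink with the same budget converges at step size of order $1/(L\omega)$. Unbiasedness therefore costs a factor $\sqrt\omega$ in rounds, up to a logarithm. We also show that the $\omega^2$ term in the limit variance of MCM is necessary.

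## 1 Introduction

In distributed learning with a central server, $N$ workers compute gradients of a function $F:\mathbb R^d\to\mathbb R$ and the server aggregates them. For large $d$, sending the model back to the workers is expensive, so this *downlink* is compressed.

Philippenko and Dieuleveut [1] proposed to do this without altering the server's update. In their algorithm MCM, the central model $w_k$ is *preserved*, and the workers evaluate gradients at a local model $\hat w_k$ whose conditional mean is $w_k$. A memory term keeps the variance of $\hat w_k$ under control. The downlink compression level $\omega$ then disappears from the leading statistical term. It remains in two places: the step size must satisfy $\gamma L\le 1/(32\omega^{3/2})$, and the limit variance is multiplied by $1+64\gamma L\omega^2$.

Later, EF21-P [2] reached $\gamma L\asymp1/\omega$ with *biased* local models, and accelerated methods followed [3, 4]. The comparisons in [2, 4] attribute a complexity $\omega^{3/2}L/\mu$ to MCM, but this is the size of its upper bound. The lower bounds we know of [5–8] are at most linear in the downlink compression ratio. The extra $\sqrt\omega$ could thus come from the proof, from the particular memory of MCM, or from unbiasedness itself. Quadratics suggest the first explanation: there, the proof of [1, Theorem 5] allows $\gamma L\asymp\min\{1,N^{1/3}/\omega\}$ when each worker receives an independent compression (Rand-MCM).

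We show that the cause is unbiasedness itself.

**Potential impact.** On the uplink, making a compressor unbiased is a good substitute for error feedback [9]. On the downlink of a preserved model, the same substitution has a polynomial cost, however it is implemented.

**Contributions.**

1. We prove that every unbiased downlink is unstable above $\gamma L\asymp\omega^{-3/2}\ln(N\omega)$ (Theorem 1). In the same model, an unbiased downlink reaches $\omega^{-3/2}$ and a biased one reaches $\omega^{-1}$ (Theorem 2).
2. With gradient noise, unbiasedness forces an excess loss of order $L\gamma^2\omega^2\sigma^2/N$, which iterate averaging does not remove (Theorem 3).
3. For MCM and Rand-MCM themselves, both bounds hold without logarithms and for every $N$ (Theorem 4). A finite-time blow-up persists even if the workers use their own data to decode (Theorem 5).

Section 2 sets up the problem, Section 3 gives the main results, and Section 4 extends them. All proofs are in the supplementary material.

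*Table 1: Unbiased downlinks with a preserved central model. Absolute constants are omitted and $\kappa=L/\mu$.*

| | Guarantee for MCM [1] | Limit for MCM and Rand-MCM | Limit for any memory mechanism |
|---|---|---|---|
| Step size $\gamma L$ | $\omega^{-3/2}$ | $\omega^{-3/2}$ | $\omega^{-3/2}\ln(N\omega)$ |
| Rounds per unit of $\ln(1/\epsilon)$ | $\kappa\omega^{3/2}$ | $\kappa\omega^{3/2}$ | $\kappa\omega^{3/2}/\ln(N\omega)$ |
| Downlink noise term | $L\gamma^2\omega^2\sigma^2/N$ | same | same, under a weak moment condition |

## 2 Problem statement

Unless stated otherwise, all workers hold the same $F$, gradients are exact, and the uplink is not compressed. The server performs the preserved update with a constant step size $\gamma>0$:

$$w_{k+1}=w_k-\frac\gamma N\sum_{i=1}^N\nabla F(\hat w_k^i),\qquad \hat w_0^i=w_0. \tag{1}$$

### 2.1 Downlinks with arbitrary memory

**Definition 1.** Let $U_1,U_2,\dots$ be independent random seeds, visible to everyone. In round $k\ge1$ of a *$B$-bit downlink*, the server sends worker $i$ a message $m_k^i\in\{0,1\}^B$. This message is a function of $U_1,\dots,U_k$ and of all gradients received in earlier rounds. The worker then forms

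$$\hat w_k^i=D_k^i(m_1^i,\dots,m_k^i,U_1,\dots,U_k).$$

The encoders and the decoders $D_k^i$ are arbitrary measurable maps. They may depend on $w_0$ and on all numerical parameters, but not on $F$. The compression level is $\omega=d/B$.

A broadcast is the special case where messages and decoders do not depend on $i$. The only other requirement is the property on which the analysis of [1] rests.

**Assumption 1 (Unbiased local models).** For every admissible $F$, every $k\ge1$ and every $i$, the mean of $\hat w_k^i$ over $U_k$, given the earlier rounds, is $w_k$.

### 2.2 The memory mechanism of MCM

Let $\mathcal C_k^i$ be unbiased operators, drawn afresh in each round, with $\mathbb E\|\mathcal C_k^i(x)-x\|^2\le\omega_{\rm dwn}\|x\|^2$. Starting from $H_{-1}^i=w_0$, the mechanism of [1] is

$$\Omega_k^i=w_k-H_{k-1}^i,\qquad \hat w_k^i=H_{k-1}^i+\mathcal C_k^i(\Omega_k^i),\qquad H_k^i=H_{k-1}^i+\alpha\,\mathcal C_k^i(\Omega_k^i). \tag{2}$$

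The operators coincide across workers in MCM and are independent in Rand-MCM. The analysis in [1] takes $\alpha=1/(8\omega_{\rm dwn})$.

**Remark 1 (Bits and variance).** The best unbiased $B$-bit quantizer of a unit vector has variance of order $d/B$ [10, 11], so $\omega$ and $\omega_{\rm dwn}$ are on the same scale. Those results concern a single message. They do not apply to a decoder that has already received many times $d$ bits.

**Remark 2 (Related lower bounds).** The bounds of [5–8] fix a sparsifier and range over a class of optimizers. We fix the update (1) and range over all codes, as Lin, Kostina and Hassibi [12] do for the uplink. Their converse, like the data-rate theorems of control [13], counts messages and yields the time scale $d/B$. We use this counting idea too, but alone it cannot distinguish biased from unbiased codes.

**Remark 3 (Noise that creates drift).** Khaled and Richtárik [14] point out that a gradient taken at an unbiased compressed point is biased. Lower bounds for local SGD use asymmetric curvature to turn oracle noise into drift [15, 16]. We borrow this device. Here the drift in turn forces more noise, which closes a feedback loop.

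## 3 Assumptions and theoretical analysis

**Assumption 2 (Admissible functions).** $F$ is twice continuously differentiable, $\mu I\preceq\nabla^2F\preceq LI$, and its minimizer satisfies $\|w_0-w_*\|\le R$. Here $\mu>0$ and $\kappa=L/\mu\ge3$.

**Assumption 3 (Regime).** $\omega\ge2$ and $\min\{B,\omega\}\ge C\ln(N\omega)$.

**Notations.** Throughout, $C$ is a sufficiently large and $c>0$ a sufficiently small absolute constant. We have not tried to optimize them. We write $F_*=F(w_*)$ and $\bar w_K=\frac1K\sum_{k<K}w_k$. The hard functions in our theorems are infinitely differentiable, with Hessians between $\frac L3I$ and $LI$.

**Theorem 1 (Instability of every unbiased downlink).** *Consider any $B$-bit downlink under Assumptions 1–3, and suppose that*

$$\gamma L\ge C\,\omega^{-3/2}\ln(N\omega).$$

*Then for every integer $K\ge\omega$ there is an admissible $F$ such that*

$$\mathbb E\|w_K-w_*\|^2\ \ge\ (N\omega)^{K/\omega}R^2 .$$

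The dimension does not grow with $K$, so the downlink never catches up, however many bits it has sent. Sending different models to polynomially many workers can gain at most a logarithm in step size.

**Theorem 2 (Attainable step sizes).** *Under Assumptions 2 and 3, there is a $B$-bit broadcast downlink for which, surely,*

$$\|w_k-w_*\|^2\le2(1-\gamma\mu/2)^kR^2\quad\text{for all }k,$$

*in each of the following cases:*

1. *the downlink satisfies Assumption 1 and $\gamma L\le c\,\omega^{-3/2}$;*
2. *the downlink may be biased and $\gamma L\le c\,\omega^{-1}$.*

These are the rates of [1] and [2]. We prove them for messages of fixed finite length so that the upper and lower bounds refer to the same model.

**Convergence and complexity.** Let $K_\epsilon$ be the first round from which $\mathbb E\|w_k-w_*\|^2$ stays below $\epsilon R^2$ for all admissible $F$, minimized over the step size and the downlink.

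**Corollary 1.** *Under Assumptions 2 and 3, for $\epsilon\le1/2$, unbiased downlinks have*

$$\frac{c\,\kappa\,\omega^{3/2}}{\ln(N\omega)}\ln\frac1\epsilon\ \le\ K_\epsilon\ \le\ C\kappa\,\omega^{3/2}\ln\frac1\epsilon ,$$

*whereas unrestricted downlinks have $K_\epsilon\le C\kappa\,\omega\ln(1/\epsilon)$.*

**Limit variance.** Now add independent noises $\xi_k^i\sim\mathcal N(0,\frac{\sigma^2}dI)$ to the gradients in (1). For MCM, Theorem 2 of [1] bounds the limiting excess loss of $\bar w_K$ by $\frac{\gamma\sigma^2}N(1+64\gamma L\omega_{\rm dwn}^2)$. The second term cannot be removed.

**Theorem 3 (Noise floor).** *Under Assumption 3, let $\sigma>0$ and $\gamma L\le\omega^{-3/2}$. There is an admissible $F$ with the following property. Take any unbiased $B$-bit downlink whose local models have finite second moments, with $\limsup_k\max_i\mathbb E\|\hat w_k^i-w_*\|^2\le2^B\gamma^2\sigma^2/N$. Then*

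$$\liminf_{K\to\infty}\ \mathbb E F(\bar w_K)-F_*\ \ge\ c\,\frac{L\gamma^2\omega^2\sigma^2}N .$$

The moment condition only excludes variances that are exponential in the message length. At $\gamma L\asymp\omega^{-3/2}$, the floor exceeds the uncompressed bound $\gamma\sigma^2/N$ by a factor of order $\sqrt\omega$.

**Lower bound on the spread of the local model.** Both lower bounds rest on one lemma. For a unit vector $\theta$ and a constant $\zeta\in(0,1)$, define

$$\psi_\theta(v)=\langle v,\theta\rangle-\zeta\|v\|.$$

This function is superadditive and positively homogeneous.

**Lemma 1.** *Fix a seed $U$, a decoder $D(m,u)\in\mathbb R^d$ with $m\in\{0,1\}^B$, and a point $z$. Let $\theta$ be uniform on the unit sphere. With probability at least $1-16e^{-\zeta^2d/4}$ over $\theta$, every integrable vector of the form $Y=D(m(U),U)$ satisfies*

$$\mathbb E_U\|Y\|+2^{-B}\big(\mathbb E_U\|Y\|^2\big)^{1/2}\ \ge\ \frac{\sqrt\omega}3\,\psi_\theta(\mathbb E_UY-z). \tag{3}$$

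The inequality holds for all encoders $m(\cdot)$ at once, including those that know $\theta$. Its failure probability is small enough for a union bound over every state that a decoder can reach in $c\omega$ rounds.

**Proofs.** Suppose that the central model has moved by $\ell$ in a direction $\theta$ that the decoders have not yet learned. By Lemma 1, the local models have norm of order at least $\sqrt\omega\,\ell$. If $F$ contains a term proportional to $-L\|x\|\langle\theta,x\rangle$, each round then pushes the central model a further $\gamma L\sqrt\omega\,\ell$ along $\theta$. Averaging over workers does not cancel this push. The loop runs for about $\omega$ rounds before $\theta$ can be communicated, so the relevant quantity is $\gamma L\omega^{3/2}$. To sustain the growth forever, we hide a new direction at each distance scale.

## 4 Extensions

### 4.1 MCM and Rand-MCM

The operators in [1] transmit real numbers, so we also treat that model directly. Let each $\mathcal C_k^i$ keep $q$ uniformly chosen coordinates and multiply them by $d/q$. Then $\omega_{\rm dwn}=d/q-1$. The joint law across workers is arbitrary, which covers MCM, Rand-MCM and its grouped variant.

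**Theorem 4.** *Consider (1) and (2) with these operators, with $\omega_{\rm dwn}\ge C$, $\alpha\ge0$ and any $N\ge1$.*

1. *There is an admissible $F$, independent of $N$, $\alpha$ and $\gamma$, such that $\gamma L\ge C\alpha/\sqrt{\omega_{\rm dwn}}$ implies*
$$\|\mathbb Ew_k-w_0\|\ge c\gamma L\,\big(1+c\gamma L\sqrt{\omega_{\rm dwn}}\big)^{k-1}R\qquad\text{for all }k\ge1.$$
2. *With the Gaussian noise above, if $\alpha\le1/\omega_{\rm dwn}$ and $\gamma L\le\omega_{\rm dwn}^{-3/2}$, there is an admissible $F$ such that*
$$\liminf_{K\to\infty}\ \mathbb EF(\bar w_K)-F_*\ge cL\gamma^2\omega_{\rm dwn}^2\sigma^2/N.$$

For $\alpha=1/(8\omega_{\rm dwn})$, the two parts match the guarantees of [1] up to constants. So the worst-case gain of Rand-MCM on quadratics does not carry over to smooth strongly convex functions.

It is suggested in [1] that a bound on third derivatives would allow an extension beyond quadratics. The function in part 1 has third derivative $O(L/R)$, which is arbitrarily small for large $R$. Any larger step size obtained in that way must therefore depend on the initial distance.

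### 4.2 Workers that decode with their own data

In Definition 1 the decoders see only messages and seeds. Some such restriction is needed with identical workers and exact gradients, since a worker could otherwise simulate the server. With heterogeneous workers it can be dropped.

Let $N$ be even. Half of the workers hold $F_1$, the others hold $F_2$, and each uses its own function in (1). Call a downlink *informed* if its encoders may depend on both functions and each decoder may depend on its worker's function.

**Theorem 5.** *Consider an informed unbiased $B$-bit downlink under Assumption 3, with $\gamma L\ge\omega^{-3/2}$. There are admissible $F_1,F_2$ with a common minimizer $w_*$ such that*

$$\max_{k\le\omega}\ \max_i\ \mathbb E\|\hat w_k^i-w_*\|^2\ \ge\ R^2\min\Big\{2^B,\ c\,\big(1+c\gamma L\sqrt\omega\big)^{c\omega}\Big\}.$$

As $\omega\to\infty$, keeping the local models within $O(R)$ of the optimum in mean square thus requires $\gamma L=O(\omega^{-3/2})$, with no logarithm.

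## 5 Conclusion

Among unbiased downlinks for the preserved update, the simple memory of MCM has the optimal step-size exponent and the optimal order of downlink noise. A polynomial improvement requires giving up unbiasedness or changing the server's update.

Our bounds concern expectations, constant step sizes and a hard bit budget in each round. They do not cover momentum, schedules that pause the server, or budgets that hold only on average. We leave open whether the logarithm in Theorem 1 is needed, and whether the mixed uplink–downlink term in the step size of [1] is also unavoidable.

---

# Supplementary material

Appendix A collects the tools and proves Lemma 1. Appendix B proves Theorem 1, and Appendix C proves Theorem 2 and Corollary 1. Appendices D, E and F prove Theorems 3, 4 and 5.

## A Technical results

### A.1 Conventions and basic inequalities

Except in Appendix C, we translate and rescale so that $L=3/2$, $w_*=0$ and $\|w_0\|=R=1$. This leaves $\gamma L$ unchanged. A function minimized at $0$ with Hessian between $\frac12I$ and $\frac32I$ is then admissible, and it satisfies $\|\nabla F(x)\|\le\frac32\|x\|$. We write

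$$r_k=\max_i\|\hat w_k^i\|,\qquad \bar r_k=\frac1N\sum_i\|\hat w_k^i\|,\qquad \varrho_k=\mathbb E\bar r_k,$$

and we fix

$$\eta=\tfrac1{50},\qquad \zeta=\tfrac\eta{12},\qquad T=\lfloor\zeta^2\omega/24\rfloor,\qquad A=N\omega,\qquad \delta=A^{-10}.$$

By Assumption 3, $\omega$ and $B$ exceed any prescribed absolute constant once $C$ is large. In particular $T\ge\zeta^2\omega/48\ge2$, and

$$100NT\le A,\qquad 2^{-B}\le\delta,\qquad 18N(2T+1)\,2^{2TB}e^{-\zeta^2d/4}\le\min\{\delta^2,\,4^{-B}/8\}. \tag{S1}$$

For the last inequality, note that its left side is at most $Ae^{-\zeta^2B\omega/6}$.

For $\theta$ uniform on the unit sphere we use two classical facts.

- For a unit vector $u$ and $t\ge0$, $\mathbb P(\langle\theta,u\rangle>t)\le e^{-dt^2/2}$ [17, Lemma 2.2].
- For $t\in[0,1]$, a 1-Lipschitz function of $\theta$ exceeds its median by more than $t$ with probability at most $2e^{-dt^2/2}$, and likewise below the median (Lévy's lemma, [18, Section 14.3]).

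Apply the second fact to the distance to a set $\mathcal S$, and let $t$ be the smaller of $\zeta$ and the median distance. This gives

$$\mathbb P(\mathcal S)\,\mathbb P\big(\operatorname{dist}(\theta,\mathcal S)>\zeta\big)\le4e^{-d(t^2+(\zeta-t)^2)/2}\le4e^{-\zeta^2d/4}. \tag{S2}$$

### A.2 Proof of Lemma 1

Let $u_m(U)=D(m,U)/\|D(m,U)\|$, with $u_m=0$ when the decoder outputs $0$. Put $t=3\sqrt{B/d}=3/\sqrt\omega$ and

$$Z=\max_m\big(\langle\theta,u_m(U)\rangle-t\big)_+ .$$

Summing over the $2^B$ messages,

$$\mathbb E_\theta\mathbb E_UZ^2\le2^B\int_0^\infty2s\,e^{-d(t+s)^2/2}\,ds\le\frac2d\,2^Be^{-9B/2}\le\frac29\,t^24^{-B}.$$

By Markov's inequality and symmetry, the set

$$\mathcal S=\{\theta:\ \mathbb E_UZ^2\le t^24^{-B},\ \langle\theta,z\rangle\ge0\}$$

has probability at least $\frac12-\frac29\ge\frac14$. For $\theta'\in\mathcal S$ and any encoder, the Cauchy–Schwarz inequality gives

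$$\langle\theta',\mathbb E_UY-z\rangle\le\mathbb E_U\big[\|Y\|(t+Z)\big]\le t\Big(\mathbb E_U\|Y\|+2^{-B}\big(\mathbb E_U\|Y\|^2\big)^{1/2}\Big),$$

where $Z$ is evaluated at $\theta'$. If $\operatorname{dist}(\theta,\mathcal S)\le\zeta$, then $\psi_\theta(v)\le\sup_{\theta'\in\mathcal S}\langle\theta',v\rangle$ for every $v$, so (3) holds. Inequality (S2) bounds the probability of the remaining $\theta$. ∎

### A.3 The hard functions

Let $\phi(x)=h(\|x\|)\langle\theta,x\rangle$ with $\|\theta\|=1$. Writing $r=\|x\|$ and $n=x/r$,

$$\nabla\phi=h\,\theta+h'\langle\theta,x\rangle n,\qquad \nabla^2\phi=h'(\theta n^\top+n\theta^\top)+\langle\theta,x\rangle\Big(h''nn^\top+\frac{h'}r(I-nn^\top)\Big).$$

Hence

$$\|\nabla^2\phi\|\le3|h'|+r|h''|,\qquad\text{and}\qquad\langle\nabla\phi,\theta\rangle\ge h\ \text{ wherever } h'\ge0. \tag{S3}$$

For $a>0$, define the smooth function

$$G_{\theta,a}(x)=\tfrac12\|x\|^2-\eta\big(\sqrt{\|x\|^2+a^2}-a\big)\langle\theta,x\rangle .$$

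Here $h\ge(r-a)_+$, $0\le h'\le1$ and $r|h''|\le1$. By (S3), the Hessian of $G_{\theta,a}$ is within $4\eta$ of $I$. Its gradient vanishes at $0$, so it is admissible. Moreover,

$$-\langle\nabla G_{\theta,a}(x),\theta\rangle\ge\eta(\|x\|-a)-\langle x,\theta\rangle. \tag{S4}$$

**Lemma S1 (Spread creates bias).** *Run (1) on $F=G_{\theta,a}$ with $\gamma\le1$, integrable unbiased local models and centered gradient noise. Let $\bar\varrho=\liminf_K\frac1K\sum_{k<K}\varrho_k$. If $\bar\varrho\ge2a$, then $\liminf_K\mathbb EF(\bar w_K)-F_*\ge\eta^2a^2/4$.*

*Proof.* Let $x_k=\mathbb E\langle w_k,\theta\rangle$. By (S4) and unbiasedness, $x_{k+1}\ge(1-\gamma)x_k+\gamma\eta(\varrho_k-a)$. Therefore

$$x_k\ge(1-\gamma)^kx_0-\eta a+\eta\gamma\sum_{t<k}(1-\gamma)^{k-1-t}\varrho_t .$$

Fix $m$. When we sum over $k<K$, each $\varrho_t$ with $t<K-m$ receives weight at least $\eta(1-(1-\gamma)^m)$. Divide by $K$, let $K\to\infty$, and then let $m\to\infty$. This yields $\liminf_K\langle\mathbb E\bar w_K,\theta\rangle\ge\eta a$. We conclude by Jensen's inequality, since $F(x)-F_*\ge\frac14\|x\|^2$. ∎

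## B Instability of every unbiased downlink (Theorem 1)

### B.1 One hidden direction per scale

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes outside $(-2,4)$, equals $1$ on $[-1,3]$, and is nondecreasing on $(-\infty,3]$. Let $\theta_0,\theta_1,\dots$ be independent uniform unit vectors, independent of the seeds. Define

$$h_j(r)=r\,\chi(\log_Ar-j),\qquad F(x)=\tfrac12\|x\|^2-\eta\sum_{j\ge0}h_j(\|x\|)\langle\theta_j,x\rangle .$$

Let $F^{(j)}$ be the same function without its $j$-th term, and write $\psi_j=\psi_{\theta_j}$.

We have $h_j'=\chi+\chi'/\ln A$ and $rh_j''=\chi'/\ln A+\chi''/\ln^2A$. So $3|h_j'|+r|h_j''|\le4$ for large $A$. At most six terms are active at any point, and none near $0$. By (S3), the Hessians of $F$ and $F^{(j)}$ are within $24\eta<\frac12$ of $I$, so both functions are admissible.

Suppose that $\|x\|\le A^{j+3}$ and $\langle\nabla F^{(j)}(x),\theta_j\rangle\le\frac32\zeta\|x\|$. In this range $h_j'\ge0$ and $h_j(r)\ge r-A^{j-1}$. Using (S3) and $\|\nabla F(x)\|\le\frac32\|x\|$,

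$$\psi_j(-\nabla F(x))\ge\eta h_j(\|x\|)-3\zeta\|x\|\ge\frac\eta2\big(\|x\|-2A^{j-1}\big). \tag{S5}$$

In the rest of this appendix, probabilities are over both the seeds and the directions.

### B.2 A direction stays hidden for $2T$ rounds

Let $\tau_j=\inf\{k:r_k\ge A^j\}$ for $j\in\mathbb Z$, and let $t_j=\tau_{j-2}$. No gradient computed before round $t_j$ involves $\theta_j$. We use three families of σ-fields:

- $\mathcal H_k$ is generated by $U_1,\dots,U_k$ and the gradients of rounds before $k$. It determines the local models of round $k$.
- $\mathcal G_k$ is generated by all directions and $U_1,\dots,U_{k-1}$. It contains $\mathcal H_{k-1}$, and conditioning on it amounts to averaging over $U_k$.
- $\mathcal K_j$ is generated by all seeds and all directions except $\theta_j$.

Let $\mathcal E_j$ be the event that $t_j=\infty$, or that the following hold for all $i$ and all $k\in[t_j,t_j+2T]$:

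**(a)** $\langle\nabla F^{(j)}(\hat w_k^i),\theta_j\rangle\le\frac32\zeta\|\hat w_k^i\|$.

**(b)** If $k>t_j$, then
$$\mathbb E\big[\|\hat w_k^i\|\,\big|\,\mathcal G_k\big]+2^{-B}\,\mathbb E\big[\|\hat w_k^i\|^2\,\big|\,\mathcal G_k\big]^{1/2}\ge\frac{\sqrt\omega}3\psi_j(w_k-w_{t_j}).$$

**(c)** $\langle w_{t_j},\theta_j\rangle\ge-\zeta\|w_{t_j}\|$.

**Lemma S2.** *On the event $\{t_j\ge k\}$, we have $\mathbb P(\mathcal E_j^c\mid\mathcal H_k)\le\delta^2$.*

*Proof.* The runs on $F$ and on $F^{(j)}$ coincide up to and including the choice of the local models of round $t_j$. So $t_j$, $w_{t_j}$ and the messages up to round $t_j$ are $\mathcal K_j$-measurable. For the same reason, the intersection of $\{t_j\ge k\}$ with any event of $\mathcal H_k$ lies in $\mathcal K_j$. It therefore suffices to prove $\mathbb P(\mathcal E_j^c\mid\mathcal K_j)\le\delta^2$.

Given $\mathcal K_j$, the vector $\theta_j$ is uniform. Fix a worker and a round in the window. The messages that this worker has received after round $t_j$ form one of at most $2^{2TB}$ strings.

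For each fixed string, the local model is a fixed vector, so (a) fails with probability at most $e^{-\zeta^2d/2}$. The same bound applies to (c).

For each fixed string of earlier messages, the current decoder is a fixed function of the current message and seed. Apply Lemma 1 to it with $z=w_{t_j}$. Its conclusion covers every encoder, so together with Assumption 1 it implies (b) whenever that string is the one actually sent.

A union bound over workers, rounds and strings, combined with (S1), finishes the proof. ∎

### B.3 From one scale to the next

Call round $s$ a *launch at level $j\ge0$* if

$$s=\tau_j,\qquad r_s<A^{j+1},\qquad s-t_j\le T,\qquad \mathbb P(\mathcal E_j^c\mid\mathcal H_s)\le\delta .$$

This event belongs to $\mathcal H_s$. Since $r_0=1$, Lemma S2 shows that round $0$ is a launch at level $0$.

Fix a launch $s$ at level $j$, and write $\mathbb P_s,\mathbb E_s$ for conditioning on $\mathcal H_s$. Put

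$$r=r_s,\qquad s'=\tau_{j+3},\qquad S_k=\sum_{t=s}^{k-1}\bar r_t .$$

Then $s'>s$, and $r_k<A^3r$ for $k<s'$. If $s'$ is finite, $r_{s'}>A^2r$. Also $S_k\ge r/N$ for $k>s$.

On $\mathcal E_j$, for $s<k\le\min\{s',s+T\}$, property (a) lets us apply (S5) to every local model of rounds $t_j,\dots,k-1$. There are at most $2T$ such rounds. By superadditivity and (S1),

$$\psi_j(w_k-w_{t_j})\ge\frac{\gamma\eta}2\Big(S_k-\frac{4Tr}A\Big)\ge\frac{\gamma\eta}4S_k. \tag{S6}$$

**Lemma S3.** *At a launch $s$, the following hold.*

1. $\mathbb P_s(s'\le s+T\text{ and }s'\text{ is not a launch})\le2\delta$.
2. $\mathbb E_s\big[r_{s'}^2\,\mathbf 1\{s'\le s+T\text{ and }s'\text{ is a launch}\}\big]\ge Ar^2$.

*Proof of 1.* Suppose $s'\le s+T$, and let $j'=\lfloor\log_Ar_{s'}\rfloor\ge j+3$. Then $s'=\tau_{j'}$ and $t_{j'}\ge\tau_{j+1}>s$. So the first three conditions for a launch at level $j'$ hold.

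If $j'\ge j+5$, then $t_{j'}=s'$, and the fourth condition follows from Lemma S2.

For each $l\in\{j+3,j+4\}$ we have $t_l>s$, so $\mathbb P_s(\mathcal E_l^c)\le\delta^2$. By Markov's inequality,

$$\mathbb P_s\big(s'\le s+T,\ \mathbb P(\mathcal E_l^c\mid\mathcal H_{s'})>\delta\big)\le\delta .$$

This proves part 1. It also shows that $r_{s'}<A^5r$ on the exceptional event.

*Proof of 2.* Let $X=r_{s'}\mathbf 1\{s'\le s+T\}$. The exceptional event of part 1 contributes at most $2\delta A^{10}r^2=2r^2$ to $\mathbb E_sX^2$. So it suffices to prove $\mathbb E_sX^2\ge2Ar^2$.

Suppose this fails. Since $X>A^2r$ whenever $X\neq0$, we obtain

$$\mathbb E_sX\le\frac{2r}A,\qquad\text{and}\qquad\mathbb E_s\big[r_k^2\mathbf 1\{k\le s'\}\big]\le4A^6r^2\quad\text{for }s<k\le s+T. \tag{S7}$$

Let $u_k=\mathbb E_s[S_k\mathbf 1\{k\le s'\}]$ and $\lambda=\min\{1,\gamma\eta\sqrt\omega/12\}$. Fix $k$ with $s<k\le s+T$. Averaging (b) over the workers and using (S6), we have on $\{k\le s'\}$

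$$\mathbb E[\bar r_k\mid\mathcal G_k]+\delta\,\mathbb E[r_k^2\mid\mathcal G_k]^{1/2}\ge\lambda S_k\mathbf 1_{\mathcal E_j}.$$

The event $\{k\le s'\}$ lies in $\mathcal G_k$, and on it $S_k\le TA^3r$. Take $\mathbb E_s$ over this event. Jensen's inequality, (S7) and $\mathbb P_s(\mathcal E_j^c)\le\delta$ give

$$\mathbb E_s[\bar r_k\mathbf 1\{k\le s'\}]\ge\lambda u_k-\delta TA^3r-2\delta A^3r\ge\lambda u_k-\delta A^4r .$$

On $\{s'=k\}$ we have $S_{k+1}\le(T+1)X$. Therefore

$$\begin{aligned}u_{k+1}&=\mathbb E_s[(S_k+\bar r_k)\mathbf 1\{k\le s'\}]-\mathbb E_s[S_{k+1}\mathbf 1\{s'=k\}]\\&\ge(1+\lambda)u_k-\delta A^4r-(T+1)\,\mathbb E_s[X\mathbf 1\{s'=k\}].\end{aligned}$$

By (S7) and (S1), the subtracted terms sum over $k$ to at most $T\delta A^4r+2(T+1)r/A\le r/(2N)$. Since $u_{s+1}\ge r/N$,

$$u_{s+T+1}\ge(1+\lambda)^T\frac r{2N}.$$

The hypothesis on $\gamma$ and Assumption 3 give $(1+\lambda)^T\ge2^{\lambda T}\ge A^4$ for large $C$. But by definition $u_{s+T+1}\le(T+1)A^3r<A^4r/(2N)$, a contradiction. ∎

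### B.4 End of the proof

Let $c_1=\frac14\big(\frac{\gamma\eta}{8N}\big)^2$ and $n(s)=\lceil(K-s)/T\rceil-1$. We show by downward induction on $s<K$ that, whenever $s$ is a launch,

$$\mathbb E_s\|w_K\|^2\ge c_1A^{n(s)}r_s^2. \tag{S8}$$

*Case 1: $K-s>T$.* If $s'\le s+T$, then $s'<K$ and $n(s')\ge n(s)-1$. The induction hypothesis and part 2 of Lemma S3 give (S8).

*Case 2: $K-s\le T$ and $\mathbb P_s(s'<K)\ge\frac12$.* Here $n(s)=0$. By part 1 of Lemma S3, $s'$ is a launch before $K$ with probability at least $\frac14$. The induction hypothesis gives $\mathbb E_s\|w_K\|^2\ge\frac14c_1A^4r^2\ge c_1r^2$.

*Case 3: $K-s\le T$ and $\mathbb P_s(s'<K)<\frac12$.* This includes the base case $s=K-1$. The event $\mathcal E_j\cap\{K\le s'\}$ has probability at least $\frac14$. On it, (c) and (S6) give

$$\|w_K\|\ge\langle w_K,\theta_j\rangle\ge\psi_j(w_K-w_{t_j})+\zeta\|w_K-w_{t_j}\|-\zeta\|w_{t_j}\|\ge\frac{\gamma\eta r}{4N}-\zeta\|w_K\| .$$

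So $\|w_K\|\ge\gamma\eta r/(8N)$ on this event, which proves (S8).

Now take $s=0$. The hypothesis on $\gamma$ gives $c_1\ge A^{-3}$. Since $K\ge\omega\ge5T$,

$$\mathbb E\|w_K\|^2\ge A^{K/T-4}\ge A^{K/\omega}.$$

This is an average over the directions, so some choice of directions attains the bound. ∎

## C Attainable step sizes (Theorem 2 and Corollary 1)

The construction combines a convex-hull quantizer [11], an adaptive range [12, 19], and a Lyapunov function of the type used in [1].

**Codebook.** Let $n=\lfloor B/3\rfloor$ and $\beta=\frac14\sqrt{n/d}$, so that $\frac1{64\omega}\le\beta^2\le\frac1{48\omega}$. There is a set $\mathcal V$ of at most $2^n$ unit vectors such that

$$\max_{v\in\mathcal V}\langle v,x\rangle\ge\beta\|x\|\qquad\text{for all }x. \tag{S9}$$

Indeed, for a unit vector $x$, the cap $\{v:\langle v,x\rangle\ge2\beta\}$ has at least the area of its flat base. Its probability is thus at least $\frac1{2d}(1-4\beta^2)^{(d-1)/2}\ge\frac1{2d}e^{-n/4}$. So $2^n$ independent uniform vectors all miss it with probability at most $\exp(-2^ne^{-n/4}/(2d))$. By Assumption 3 this is less than $(\beta/3)^d$. A union bound over a $\beta$-net of the sphere of size at most $(3/\beta)^d$ proves (S9).

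By separation, the convex hull of $\mathcal V$ contains the ball of radius $\beta$.

**Downlink.** Let $p=\beta^2/4$, $H_0=w_0$, $\rho_0=\gamma LR$ and $\Delta_k=\|w_{k+1}-w_k\|$. In round $k\ge1$, with $\Omega_k=w_k-H_{k-1}$, the server broadcasts:

1. the integer $\ell_k=\lceil\Delta_{k-1}/(p\rho_{k-1})\rceil$, from which everyone sets $\rho_k=(1-2p+p\ell_k)\rho_{k-1}$;
2. the vector $v_k\in\mathcal V$ maximizing $\langle v,\Omega_k\rangle$, from which everyone sets $H_k=H_{k-1}+\beta\rho_kv_k$;
3. in the unbiased case, a random $v_k'\in\mathcal V$ with mean $\beta\Omega_k/\rho_k$.

The unbiased downlink uses $\hat w_k=H_{k-1}+\rho_kv_k'/\beta$. The biased one uses $\hat w_k=H_k$.

We claim that $\|w_k-H_k\|\le(1-2p)\rho_k$ for all $k$. This is clear for $k=0$. If it holds at $k-1$, then $\|\Omega_k\|\le(1-2p)\rho_{k-1}+\Delta_{k-1}\le\rho_k$, so step 3 is possible. By (S9) and convexity in $\|\Omega_k\|\in[0,\rho_k]$,

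$$\|w_k-H_k\|^2\le\|\Omega_k\|^2-2\beta^2\rho_k\|\Omega_k\|+\beta^2\rho_k^2\le(1-\beta^2)\rho_k^2\le(1-2p)^2\rho_k^2 .$$

Consequently $\|\hat w_k-w_k\|\le M\rho_k$, with $M=2/\beta$ in the unbiased case and $M=1$ in the biased case. In both cases the hypothesis of Theorem 2 implies $\gamma L\le p/(5M)$.

**Message length.** We have $\Delta_0\le\rho_0$. For $k\ge1$, we have $\Delta_{k-1}\le\rho_k$ and $\rho_{k-1}\le2\rho_k$, so

$$\Delta_k\le\Delta_{k-1}+\gamma L\|\hat w_k-\hat w_{k-1}\|\le\rho_k+\gamma L(1+3M)\rho_k\le2\rho_k .$$

Thus $0\le\ell_k\le\lceil2/p\rceil=O(\omega)$, and each of the three items fits in $n$ bits.

**Convergence.** Let $g_k=\nabla F(\hat w_k)$. Since $\rho_{k+1}\le(1-p)\rho_k+\gamma\|g_k\|$, convexity of the square gives

$$\rho_{k+1}^2\le(1-p)\rho_k^2+\gamma^2\|g_k\|^2/p .$$

We also have the three inequalities

$$\langle g_k,\hat w_k-w_*\rangle\ge\tfrac\mu2\|\hat w_k-w_*\|^2+\tfrac1{2L}\|g_k\|^2,$$

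$$|\langle g_k,w_k-\hat w_k\rangle|\le\tfrac1{4L}\|g_k\|^2+LM^2\rho_k^2,\qquad \|\hat w_k-w_*\|^2\ge\tfrac12\|w_k-w_*\|^2-M^2\rho_k^2 .$$

Expanding (1) and using $\gamma L\le\frac14$,

$$\|w_{k+1}-w_*\|^2\le\Big(1-\frac{\gamma\mu}2\Big)\|w_k-w_*\|^2-\frac\gamma{4L}\|g_k\|^2+3\gamma LM^2\rho_k^2 .$$

Set $V_k=\|w_k-w_*\|^2+6\gamma LM^2\rho_k^2/p$. Since $6\gamma^3LM^2/p^2\le\gamma/(4L)$ and $\gamma\mu\le p$, we obtain $V_{k+1}\le(1-\gamma\mu/2)V_k$. Finally $V_0\le2R^2$. ∎

**Proof of Corollary 1.** The upper bounds follow by taking $\gamma L=p/(5M)$ above. For the lower bound, Theorem 1 shows that a finite $K_\epsilon$ requires $\gamma L<C\omega^{-3/2}\ln(N\omega)\le1$. On $F=\frac\mu2\|\cdot-w_*\|^2$ with $\|w_0-w_*\|=R$, unbiasedness and Jensen's inequality give

$$\mathbb E\|w_k-w_*\|^2\ge(1-\gamma\mu)^{2k}R^2\ge e^{-4\gamma\mu k}R^2 .$$

So $K_\epsilon\ge\ln(1/\epsilon)/(4\gamma\mu)$. ∎

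The same argument, with Theorem 4 in place of Theorem 1, gives the round count for MCM and Rand-MCM in Table 1.

## D The noise floor (Theorem 3)

Let $\bar\sigma=\sigma/\sqrt N$. Take $F=G_{e,a}$, where $e$ is any unit vector and $a=\gamma\bar\sigma\sqrt{\omega T}/96$.

Fix $k>T$, and put $s=k-T$ and

$$\Xi=\sum_{t=s}^{k-1}\frac1N\sum_i\xi_t^i\sim\mathcal N\Big(0,\frac{T\bar\sigma^2}dI\Big),\qquad\theta=-\frac{\Xi}{\|\Xi\|}.$$

The vector $\theta$ is uniform. It is independent of the seeds and of the noise before round $s$, which together determine $w_s$ and the messages up to round $s$.

Apply Lemma 1 with $z=w_s$ to every worker and every string of messages for rounds $s+1,\dots,k-1$. By (S1), there is an event $\mathcal E$ of probability at least $0.99$ on which (3) holds for all the actual decoders of round $k$.

By superadditivity,

$$\psi_\theta(w_k-w_s)\ge\frac\gamma2\|\Xi\|-2\gamma\sum_{t=s}^{k-1}\bar r_t .$$

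Moreover $\mathbb E\|\Xi\|\ge\mathbb E\|\Xi\|_1/\sqrt d=\bar\sigma\sqrt{2T/\pi}$, so $\mathbb E[\|\Xi\|\mathbf 1_{\mathcal E}]\ge\frac12\bar\sigma\sqrt T$ by Cauchy–Schwarz. Averaging (3) over the workers and taking expectations,

$$\varrho_k+\gamma\sqrt\omega\sum_{t=k-T}^{k-1}\varrho_t+2^{-B}\max_i\big(\mathbb E\|\hat w_k^i\|^2\big)^{1/2}\ge\frac{\gamma\bar\sigma\sqrt{\omega T}}{12}=8a .$$

For large $k$, the third term is at most $2^{1-B/2}\gamma\bar\sigma\le4a$. Also $\gamma\sqrt\omega\,T\le1$. Averaging over $k$ gives $2\bar\varrho\ge4a$. Lemma S1 concludes, since $T\ge\zeta^2\omega/48$. ∎

## E MCM and Rand-MCM (Theorem 4)

In this appendix $\omega$ stands for $\omega_{\rm dwn}$. On each of the $q$ kept coordinates, $\mathcal C(x)-x$ equals $\omega$ times the coordinate of $x$. Comparing the $\ell_2$ and $\ell_1$ norms on those coordinates,

$$\mathbb E\|\mathcal C(x)-x\|\ge\frac\omega{\sqrt q}\cdot\frac qd\|x\|_1\ge\sqrt{\frac\omega2}\,\frac{\|x\|_1}{\sqrt d}.$$

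Any integrable vector satisfies $\mathbb E\|Y\|\ge\frac12\mathbb E\|Y-\mathbb EY\|$. Applying this conditionally to $\hat w_k^i$,

$$\varrho_k\ge\frac{\sqrt\omega}3\,b_k,\qquad\text{where }b_k=\frac1{N\sqrt d}\sum_i\mathbb E\|\Omega_k^i\|_1. \tag{S10}$$

Also, by (2),

$$\Omega_{k+1}^i=\Omega_k^i-\alpha\,\mathcal C_k^i(\Omega_k^i)+w_{k+1}-w_k. \tag{S11}$$

**Part 1.** Let $e=(1,\dots,1)/\sqrt d$. Place the minimizer so that $w_0=-e$, and take $F=G_{e,1}$. Define

$$x_k=\mathbb E\langle w_k-w_0,e\rangle,\qquad y_k=\frac1N\sum_i\mathbb E\langle\Omega_k^i,e\rangle,\qquad\lambda=\frac{\gamma\eta\sqrt\omega}3 .$$

Then $x_0=y_0=0$ and $y_k\le b_k$. The hypotheses give $\lambda\ge4(\alpha+\gamma)$. By (S4), (S10) and (S11),

$$x_{k+1}-x_k\ge\lambda y_k-\gamma x_k+\frac\gamma2,\qquad y_{k+1}=(1-\alpha)y_k+x_{k+1}-x_k .$$

Let $v_k=y_k-x_k/2$, and suppose that $x_k\ge0$ and $v_k\ge0$. Then $x_k\le2y_k$, so $x_{k+1}-x_k\ge(\lambda-2\gamma)y_k+\gamma/2>0$. It follows that

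$$v_{k+1}\ge v_k+\Big(\frac\lambda2-\gamma-\alpha\Big)y_k+\frac\gamma4\ge\Big(1+\frac\lambda4\Big)v_k+\frac\gamma4 .$$

By induction, $v_k\ge\frac\gamma4(1+\lambda/4)^{k-1}$ for all $k\ge1$. Finally $x_k-y_k=\alpha\sum_{t<k}y_t\ge0$, so $\|\mathbb Ew_k-w_0\|\ge x_k\ge y_k\ge v_k$.

**Part 2.** Take $F=G_{e,a}$ with $a=\gamma\bar\sigma\omega/36$ and $\bar\sigma=\sigma/\sqrt N$. Let $m=\lceil\omega\rceil\le2\omega$.

Sum (S11) over $m$ consecutive rounds and isolate the Gaussian term. Take expected $\ell_1$ norms, divide by $\sqrt d$, and average over the workers. Since $\mathbb E\|\mathcal C(x)\|_1=\|x\|_1$,

$$\gamma\bar\sigma\sqrt{2m/\pi}\le b_k+b_{k-m}+\sum_{t=k-m}^{k-1}\Big(\alpha b_t+\frac32\gamma\varrho_t\Big).$$

Now average over $k$, using (S10), $\alpha m\le2$ and $\frac32\gamma m\le2/\sqrt\omega$. This gives $\gamma\bar\sigma\sqrt{2\omega/\pi}\le14\bar\varrho/\sqrt\omega$, hence $\bar\varrho\ge2a$. Lemma S1 concludes. ∎

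## F Informed downlinks (Theorem 5)

Take $F_l=G_{\theta_l,a}$ for $l=1,2$, with $a=1/(8T)$. Put $\vartheta=\theta_1+\theta_2$ and $\Psi=\psi_{\theta_1}+\psi_{\theta_2}$.

**Choice of the directions.** Draw $\theta_1,\theta_2$ independently and uniformly. For a fixed string of messages, the decoder of a worker holding $F_1$ does not depend on $\theta_2$, and conversely. Apply Lemma 1, with $z=w_0$ and the direction of the *other* group, to every worker, every round $1\le k\le T$ and every string of earlier messages.

By (S1), the total failure probability is at most $4^{-B}/8$. By symmetry, the event $\{\langle\theta_1,\theta_2\rangle\ge0,\ \langle w_0,\vartheta\rangle\le0\}$ has probability $\frac14$. By Markov's inequality, we can fix directions in this event for which the failure probability over the seeds is at most $4^{-B}$.

**Two inequalities.** Let $Q^2=\max_{k\le T}\max_i\mathbb E\|\hat w_k^i\|^2$. We may assume $Q^2\le2^B$. Let $S_k=\gamma\sum_{t<k}\varrho_t$, so that $S_0=0$, $S_1=\gamma$ and $\mathbb E\|w_k-w_0\|\le\frac32S_k$.

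Average (3) over the workers. We have $\Psi(v)\le2\|v\|$ and $(\mathbb E\|w_k-w_0\|^2)^{1/2}\le\frac32\gamma TQ$, so Cauchy–Schwarz controls the failure event. For $1\le k\le T$, we obtain

$$\varrho_k\ge\frac{\sqrt\omega}6\,\mathbb E\Psi(w_k-w_0)-2^{-B/2}\big(1+\gamma\omega^{3/2}\big). \tag{S12}$$

Next, the inequality $u(u+v)\ge-v^2/4$ gives $\langle\theta_l,x\rangle\langle\vartheta,x\rangle\ge-\|x\|^2/4$. Also $\langle\theta_l,\vartheta\rangle\ge1$. The gradient formula of Appendix A.3 then yields

$$\Psi(-\nabla F_l(x))\ge\eta(\|x\|-a)-\frac\eta4\|x\|-3\zeta\|x\|-\langle x,\vartheta\rangle=\frac\eta2\|x\|-\eta a-\langle x,\vartheta\rangle .$$

By unbiasedness, $\mathbb E\langle\hat w_t^i,\vartheta\rangle\le\mathbb E\langle w_t-w_0,\vartheta\rangle\le3S_t$. Since $\gamma ak\le S_k/8$ for $1\le k\le T$, superadditivity gives

$$\mathbb E\Psi(w_k-w_0)\ge\frac{3\eta}8S_k-3\gamma\sum_{t<k}S_t. \tag{S13}$$

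**Growth.** Let $\lambda=\gamma\eta\sqrt\omega/48$. We show that $S_{k+1}\ge(1+\lambda)S_k$ for $0\le k\le T$. This is trivial for $k=0$.

If it holds for all indices below $k$, then $\sum_{t<k}S_t\le S_k/\lambda$. For large $\omega$ we have $3\gamma/\lambda\le\eta/8$, so (S13) gives $\mathbb E\Psi(w_k-w_0)\ge\eta S_k/4$. By (S1) and $\gamma L\ge\omega^{-3/2}$, the last term of (S12) is at most $\gamma\eta\sqrt\omega/48$. As $S_k\ge\gamma$, we get

$$\varrho_k\ge\frac{\eta\sqrt\omega}{48}S_k,$$

which is the claim at $k$.

Finally, $\varrho_k\ge\mathbb E\|w_k\|\ge1-\frac32S_k$, so $S_k\ge\min\{\frac13,\frac{\gamma k}2\}$. Starting the geometric growth at round $\lceil T/2\rceil$,

$$Q\ge\varrho_T\ge\frac{\eta\sqrt\omega}{48}\min\Big\{\frac13,\frac{\gamma T}4\Big\}(1+\lambda)^{\lfloor T/2\rfloor}.$$

The prefactor is at least an absolute constant, because $\gamma L\omega^{3/2}\ge1$ and $T\ge\zeta^2\omega/48$. This proves the theorem. ∎
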